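# Limits of Egger-type estimation under imperfect tagging in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-sample Mendelian randomization, the rerandomized Egger (REgger) estimator removes measurement-error bias and winner's curse bias under directional pleiotropy. It needs the InSIDE condition to hold at the analysed SNPs. A SNP that only tags a causal variant inherits both of that variant's effects multiplied by the same factor, and this can make REgger inconsistent even when InSIDE holds at the causal variants. We determine how much of the loss any estimator can recover.

Our model has $p$ independent SNPs with bounded, identically distributed effects and instrument strength $\kappa$. The unobserved scale factors are nonnegative and independent of the unscaled exposure effects, the mean direct effect depends only on the scale factor, and exposure effects of both signs occur. In this model, uniformly consistent estimation is possible exactly when $\kappa\ge p^{-o(1)}$. If also $\kappa=o(\log p)$, the minimax absolute error is

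$$\exp\Big\{-(1+o(1))\operatorname{arccosh}(1+2a)\,\frac{\log p}{\log(\kappa^{-1}\log p)}\Big\},$$

where $a$ measures how far the exposure effects extend in both directions. A polynomial rate is possible exactly when $\kappa$ is at least of order $\log p$. This remains true if the scale factors are confined to any fixed interval $[\rho,1]$ with $\rho<1$. When $\kappa$ exceeds a large multiple of $\log p$, an estimator based on pairs of opposite sign attains the optimal rate $p^{-1/2}$. If the direct effects have nondegenerate variance, it is also asymptotically normal with a closed-form variance estimator.

**Keywords:** Rerandomized Egger estimator; directional pleiotropy; linkage disequilibrium; weak instruments; minimax lower bound.

## 1 Introduction

Mendelian randomization (MR) estimates the causal effect $\beta$ of an exposure on an outcome from genetic associations with the two traits. In the two-sample summary-data design, single nucleotide polymorphism (SNP) $j$ supplies noisy estimates of its exposure association $\gamma_j$ and its outcome association $\Gamma_j=\beta\gamma_j+\alpha_j$. MR-Egger regression [1] allows the direct effects $\alpha_j$ to have a nonzero mean. In return it requires the InSIDE condition, which we take to mean that this mean does not vary with $\gamma_j$.

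Any biological argument for InSIDE concerns causal variants, but the analysed SNPs are usually proxies chosen by linkage disequilibrium (LD) clumping. Suppose that standardized SNP $j$ has correlation $r_j$ with one causal variant, whose exposure effect is $g_j$ and whose direct effect is $v_j$. Then

$$\gamma_j=r_jg_j,\qquad \alpha_j=r_jv_j. \tag{1}$$

A good proxy is both a stronger instrument and a more pleiotropic one. Balanced pleiotropy survives this rescaling, but a common nonzero intercept does not.

The debiased and rerandomized inverse-variance weighted estimators [2, 3] correct measurement error and winner's curse under balanced pleiotropy. Su et al. [4] carry both corrections over to Egger regression. Their REgger estimator is consistent when an effective sample size diverges, assuming InSIDE at the analysed SNPs, and they call for theory on structured violations of that assumption. Other work explains how InSIDE depends on allele coding [5, 6], and how heteroscedasticity can reveal some violations [7]. Mo and Zhao [8] treat LD explicitly, using known LD scores and independent direct effects of mean zero. We know of no earlier rate result for directional pleiotropy with unobserved factors $r_j$.

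Two choices in [4] make this question pressing. Their clumping rule ignores the association statistics, which protects against selection bias but does not favour good proxies. They also code SNPs by the minor allele, so exposure effects keep both signs. The second choice turns out to be what makes a repair possible: a nonnegative factor changes the size of an effect but never reverses its sign.

In this paper we find the limits of that repair. We assume independent SNPs with bounded effects of both signs, nonnegative scale factors independent of $g_j$, and a mean direct effect that depends only on the scale factor. Under InSIDE at the analysed SNPs, a measurement-error correction gives error of order $p^{-1/2}$ at any fixed instrument strength. In our model, no estimator achieves any polynomial rate until the strength is of order $\log p$. Below that level we obtain the exact leading constant in the logarithm of the minimax risk. Above a large multiple of it, we recover the parametric rate and normal inference.

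The lower bound holds in two narrow submodels of (1). In the first, $r_j$ is independent of $(g_j,v_j)$ and $E(v_j\mid g_j)$ is constant. In the second, $g_j$ is independent of $(r_j,\alpha_j)$. It does not cover their intersection, which we discuss in Section 5.

Several tools are borrowed. Grouping by sign goes back to Wald [9]. Moment matching and Hermite estimation follow [10, 11], the use of Chebyshev growth follows [12], and the moment-fitting step follows [13]. Randomized selection is taken from [3], and the complex-variable form of the unbiased estimators from [14]. The new steps are an exchange identity for pairs of opposite sign, an instrument that exploits it without estimating any sign, and a moment-matching construction that preserves InSIDE at the causal variants.

## 2 Assumptions and Notation

**Assumption 1.** We have $\Gamma_j=\beta\gamma_j+\alpha_j$, with $|\beta|,|\gamma_j|,|\alpha_j|\le1$. Given the true effects, the $2p$ estimates

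$$\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2),\qquad \hat\Gamma_j\sim N(\Gamma_j,\sigma_{Yj}^2)$$

are independent. Their variances are known, nonrandom, and lie in $[1/\kappa,\,C_0/\kappa]$.

**Assumption 2 (InSIDE up to scale).** We have $\gamma_j=r_jg_j$, where the unobserved triples $(r_j,g_j,\alpha_j)$ are independent copies of $(r,g,\alpha)$. The variables $r\in[0,1]$ and $g\in[-1,1]$ are independent, and $E(\alpha\mid r,g)=E(\alpha\mid r)$.

**Assumption 3 (both signs).** We have $P(\gamma_1\gamma_2\le-a)\ge c_0$, for fixed $a\in(0,1]$ and $c_0\in(0,1/30]$.

Assumption 1 measures effects in units of a known bound. Assumption 3 gives $E\gamma^2\ge E|\gamma_1\gamma_2|\ge ac_0$, so $\kappa$ is, up to constants, the average instrument strength of [4]. We allow $\kappa$ and the law of the effects to vary with $p$.

Assumption 2 reduces to InSIDE when $r\equiv1$. Apart from boundedness, it also describes the simulation model of [4], where $r\in\{0,1\}$ marks the SNPs that affect the exposure. In (1), nonnegativity of $r$ means that the coded alleles of the proxy and the causal variant are not negatively correlated.

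Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. For $\rho\in[0,1)$, define two subclasses in which $r\in[\rho,1]$:

- $\mathcal A_\rho$: $\alpha=rv$ with $|v|\le1$, the factor $r$ is independent of $(g,v)$, and $E(v\mid g)=\mu$ is constant.
- $\mathcal B_\rho$: $g$ is independent of $(r,\alpha)$.

For $\rho>0$, every model in $\mathcal B_\rho$ has $v=\alpha/r$ fully independent of $g$. The minimax risk of a class $\mathcal Q$ is

$$R(\mathcal Q)=\inf_{\hat\beta}\ \sup_{\mathcal Q}E|\hat\beta-\beta|,$$

where the infimum includes randomized estimators.

We write $T_K$ for the Chebyshev polynomial of degree $K$, so that $T_K(x)=\cosh(K\operatorname{arccosh}x)$ for $x\ge1$. Truncation to $[-1,1]$ is denoted by $\operatorname{clip}$, and a ratio with zero denominator is set to zero. For a standard normal $W$, let

$$\mathrm{He}_n(x;\sigma)=E(x+\mathrm i\sigma W)^n.$$

This Hermite polynomial is unbiased for $\gamma^n$ when $x\sim N(\gamma,\sigma^2)$.

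As in [3, 4], draw independent $Z_j\sim N(0,\eta^2)$ with $\eta>0$ fixed, and set

$$U_j=\frac{\hat\gamma_j}{\sigma_{Xj}}+Z_j,\qquad S_\lambda=\{j:|U_j|>\lambda\},\qquad \tilde\gamma_j=\hat\gamma_j-\frac{\sigma_{Xj}Z_j}{\eta^2}.$$

Given the true effects, $\tilde\gamma_j$ is independent of $U_j$. It is normal with mean $\gamma_j$ and variance $\tilde\sigma_j^2=\sigma_{Xj}^2(1+\eta^{-2})$. We put $p_\lambda=|S_\lambda|$.

## 3 Method

### 3.1 Tagging bias in REgger

**Proposition 1.** *Fix $\beta$ and a law satisfying Assumptions 1 and 2 with $\operatorname{Var}(\gamma\mid\gamma\ne0)>0$. Let all sampling variances equal $1/\kappa$. If $p\to\infty$, $\lambda\to\infty$ and $\lambda^2/\kappa\to0$, then the REgger estimator satisfies*

$$\hat\beta_{\rm RE}\xrightarrow{P}\beta+\frac{\operatorname{Cov}(\gamma,\alpha\mid\gamma\ne0)}{\operatorname{Var}(\gamma\mid\gamma\ne0)}.$$

The bias vanishes when $r\in\{0,1\}$, because selection discards null SNPs. Intermediate scales are not discarded. In $\mathcal A_\rho$ with $\gamma\neq0$ almost surely, the bias is

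$$\mu\,E(g)\operatorname{Var}(r)/\operatorname{Var}(\gamma).$$

For example, take $r$ uniform on $[0,1]$, $v=1$, and $g=\pm1$ with $P(g=1)=3/4$. The bias is then $2/13$, although the effective sample size of [4] diverges.

With one-signed effects, nothing can be done. If $g\equiv1$, then $\gamma=r$ and $\Gamma=r(\beta+v)$, so $\beta$ cannot be separated from the mean of $v$.

Without boundedness there is a more striking example. Let $V_1,V_2$ be independent gamma variables with a common scale. Then $r=V_1+V_2$ and $g=V_1/r$ are independent, a property that characterizes the gamma law [15]. With $v=1$ and $\beta=0$ we get $\Gamma=\gamma+V_2$. These data satisfy InSIDE exactly, with the wrong causal effect $1$.

Effects of both signs restore identification.

**Lemma 1.** *Under Assumptions 1 and 2, every bounded measurable $k$ satisfies*

$$E\big[\alpha_1\operatorname{sgn}(\gamma_1)\,k(\gamma_1\gamma_2)\,1\{\gamma_1\gamma_2<0\}\big]=0.$$

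*Proof.* Replace $\alpha_1$ by $E(\alpha_1\mid r_1)$ and condition on $(r_1,r_2)$. Exchanging $g_1$ and $g_2$ preserves their joint law and the product $\gamma_1\gamma_2$. When that product is negative, the exchange reverses $\operatorname{sgn}(\gamma_1)$. ∎

Egger regression averages the slopes between all pairs of SNPs. Lemma 1 says that we should keep only pairs of opposite sign, and weight their differences by a function of their product. The difficulty is that the signs of weak instruments are not observed.

### 3.2 The Chebyshev Egger estimator

Take $k(t)=T_K(1-2t)$. This weight is at most one in absolute value on pairs of equal sign, and exponentially large on pairs with $\gamma_1\gamma_2\le-a$. The indicator in Lemma 1 can therefore be dropped at little cost.

Define the unbiased moment estimates

$$\hat m_n=\frac1p\sum_{j=1}^p\mathrm{He}_n(\hat\gamma_j;\sigma_{Xj}),\qquad \hat q_n=\frac1p\sum_{j=1}^p\mathrm{He}_n(\hat\gamma_j;\sigma_{Xj})\hat\Gamma_j.$$

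Let $\hat P$ be a probability measure on $[-1,1]$ that minimizes $\max_{1\le n\le K}|\int y^n\,d\hat P-\hat m_n|$. This is a convex problem. Form the polynomial instrument

$$\hat h(x)=-\int\operatorname{sgn}(y)\,T_K(1-2xy)\,\hat P(dy)=\sum_{n=0}^K\hat h_nx^n,$$

and set

$$\hat\beta_K=\operatorname{clip}\left(\frac{\sum_{n=0}^K\hat h_n\hat q_n}{\sum_{n=0}^K\hat h_n\hat m_{n+1}}\right).$$

The estimator uses neither $a$ nor $c_0$.

**Theorem 1.** *Let $K\ge1$, $N=K+1$ and $\omega=1+\sqrt{2C_0N/\kappa}$. If $(12\omega)^N\le\sqrt p$, then*

$$\sup_{\mathcal P}E|\hat\beta_K-\beta|\le\frac{16}{a\,c_0\,T_K(1+2a)}.$$

### 3.3 The paired estimator and its variance

When instruments are strong, a bounded weight gives the parametric rate. Let $M=\lceil640a^{-2}\log p\rceil$, and define the binomial-tail polynomial

$$w(t)=\sum_{m\ge M(1/2+3a/16)}\binom Mm\Big(\frac12-\frac t4\Big)^m\Big(\frac12+\frac t4\Big)^{M-m}.$$

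For a polynomial $f(x,y)$, let $[f]_{ij}$ be the result of replacing each monomial $x^my^n$ by $\mathrm{He}_m(\tilde\gamma_i;\tilde\sigma_i)\mathrm{He}_n(\tilde\gamma_j;\tilde\sigma_j)$.

Split $S_\lambda$ into $\lfloor p_\lambda/2\rfloor$ disjoint pairs in index order. For the pair $l=(i,j)$, put

$$\hat\theta_{1l}=\operatorname{sgn}(U_i)\,[w(xy)]_{ij}\,(\hat\Gamma_i-\hat\Gamma_j),\qquad \hat\theta_{2l}=\operatorname{sgn}(U_i)\,[(x-y)w(xy)]_{ij}.$$

The estimator and its variance estimator are

$$\hat\beta_{\rm P}=\frac{\sum_l\hat\theta_{1l}}{\sum_l\hat\theta_{2l}},\qquad \hat V_{\rm P}=\frac{\sum_l(\hat\theta_{1l}-\hat\beta_{\rm P}\hat\theta_{2l})^2}{(\sum_l\hat\theta_{2l})^2}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Write $\pi_j=P(j\in S_\lambda)$, and suppose that*

$$p\min_j\pi_j\to\infty,\qquad P(\gamma_1\gamma_2\le-a)\ge c_0\max_j\pi_j^2. \tag{2}$$

*There are constants $C_1,C_2$, depending only on $(a,c_0,C_0,\eta)$, with the following property. If $\kappa\ge C_1(\log p+\lambda^2)$, then for all large $p$, on the event $p_\lambda\ge2$,*

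$$E\big(|\operatorname{clip}(\hat\beta_{\rm P})-\beta|\ \big|\ S_\lambda\big)\le C_2\,p_\lambda^{-1/2}.$$

*If, in addition, $\operatorname{Var}(\alpha\mid r,g)\ge\tau^2r^2$ for a fixed $\tau>0$, then*

$$\hat V_{\rm P}^{-1/2}(\hat\beta_{\rm P}-\beta)\xrightarrow{D}N(0,1).$$

The second condition in (2) is weaker than Assumption 3. It asks for both signs only relative to the selected SNPs, so the proportion of relevant SNPs may tend to zero.

## 4 Lower Bound and Minimax Rates

Gaussian noise hides all but the first few moments of the true effects. Up to degree $K$, a point mass at $-a$ can be imitated by a signed measure on $[0,1]$ whose total variation is roughly $T_K(1+2a)$. This suggests that a causal effect of about the reciprocal size can be absorbed into the law of the scale factor. The next theorem carries this out within each of the two submodels.

**Theorem 3.** *Let $\rho\in[0,1)$, $K\ge1$ and $N=K+1$. Put $b=(1+\rho+2a)/(1-\rho)$. If $p\,(60\kappa/N)^N\le1/16$, then*

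$$\min\{R(\mathcal A_\rho),R(\mathcal B_\rho)\}\ge\frac{c}{N^4\,T_K(b)},$$

*where $c>0$ is an absolute constant.*

For $\rho=0$, the same Chebyshev value appears in Theorems 1 and 3. The admissible degrees also agree to first order, which gives our main result.

**Theorem 4.** *Fix $a,c_0,C_0$ and $\rho\in[0,1)$, and let $p\to\infty$. Let $\mathcal Q$ be $\mathcal P$, $\mathcal A_\rho$ or $\mathcal B_\rho$.*

1. *$R(\mathcal Q)\to0$ if and only if $\liminf\log\kappa/\log p\ge0$.*
2. *Suppose that this condition holds and $\kappa=o(\log p)$. For $\mathcal Q=\mathcal P$, $\mathcal A_0$ or $\mathcal B_0$,*
$$\log R(\mathcal Q)=-(1+o(1))\operatorname{arccosh}(1+2a)\,\frac{\log p}{\log(\kappa^{-1}\log p)}.$$
3. *$R(\mathcal Q)=O(p^{-s})$ for some $s>0$ if and only if $\liminf\kappa/\log p>0$.*
4. *There are constants $0<c_*<C_*$ such that $R(\mathcal Q)\asymp p^{-1/2}$ when $\kappa\ge C_*\log p$, and $R(\mathcal Q)\ge p^{-1/4}$ for large $p$ when $\kappa\le c_*\log p$.*

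At fixed strength and $a=1$, the risk in part 2 is

$$(3+2\sqrt2)^{-(1+o(1))\log p/\log\log p}.$$

As $a\to0$, the constant in the exponent vanishes like $2\sqrt a$, in line with the loss of identification for one-signed effects. Parts 1, 3 and 4 apply even when every proxy has correlation at least $0.99$ with its causal variant.

## 5 Discussion

REgger is designed to make use of instruments of moderate strength. Our results show that this gain depends on InSIDE holding at the analysed SNPs themselves. In the tagging models studied here, any estimator needs squared $z$-scores of order $\log p$ to converge at a polynomial rate. This is the order of a multiple-testing threshold. Information about the factors themselves would remove the obstacle. In $\mathcal A_\rho$ we have $E(\Gamma\mid r,g)=\beta\gamma+\mu r$, so known values $r_j$ could replace the Egger intercept as a regressor.

Stronger distributional assumptions can also help. Suppose that, in $\mathcal A_\rho$, $E(v^2\mid g)$ is constant too, as it is when $r,g,v$ are mutually independent. Put $F_{mn}(t)=E\{\gamma^m(\Gamma-t\gamma)^n\}$. For $n\le2$ we have $F_{mn}(\beta)=Er^{m+n}\,Eg^m\,Ev^n$, so $\beta$ solves

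$$F_{21}F_{02}F_{10}=F_{12}F_{20}F_{01}.$$

This equation involves only moments of order at most three, and it identifies $\beta$ locally when the root is simple. We leave the minimax rate of that smaller model open. Theorem 3 for $\mathcal B_\rho$ shows that full independence of $g$ and $v$ is not enough when $r$ and $v$ may be dependent.

The results have other limitations. We assume bounded effects, independent SNPs and nonnegative scale factors. Unbounded effect distributions may allow faster rates, because the signs of very large effects are easy to see. The exact exponent is proved for $\rho=0$ only, and the constants $c_*$ and $C_*$ are not matched. Our estimators were built to attain the rates. We have not optimized their constants or evaluated them numerically.

## Appendix

### S.1 Proof of Proposition 1

With equal variances, REgger is the ratio

$$\frac{\overline{\hat\gamma_{\rm RB}\hat\Gamma}-\overline{\hat\gamma_{\rm RB}}\ \overline{\hat\Gamma}}{\overline{\hat\gamma_{\rm RB}^2}-\overline{\hat\gamma_{\rm RB}}^{\,2}-(1-p_\lambda^{-1})\,\overline{\hat\sigma^2_{\rm RB}}},$$

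where bars denote averages over $S_\lambda$. Here $\hat\gamma_{j,\rm RB}$ is the conditional mean of $\tilde\gamma_j$ given $\hat\gamma_j$ and selection. The quantity $\hat\sigma^2_{j,\rm RB}$ is $\tilde\sigma_j^2$ minus the corresponding conditional variance [3]. Hence

$$E[(\hat\gamma_{j,\rm RB}-\gamma_j)^2;\ j\in S_\lambda]\le\tilde\sigma_j^2,\qquad E[|\hat\sigma^2_{j,\rm RB}|;\ j\in S_\lambda]\le2\tilde\sigma_j^2.$$

Both bounds tend to zero, as does $\sigma_{Yj}$.

Since $\lambda\to\infty$ and $\lambda=o(\sqrt\kappa)$, dominated convergence shows that the events $\{j\in S_\lambda\}$ and $\{\gamma_j\ne0\}$ differ with probability $o(1)$. Each sum over $S_\lambda$, divided by $p$, is therefore within $o(1)$ in $L^1$ of its noise-free version over $\{j:\gamma_j\neq0\}$. The law of large numbers completes the proof. ∎

### S.2 Proof of Theorem 1

We use an elementary bound for ratios. Suppose that $D>0$, $|\hat\theta_2-D|\le\zeta$ and $|\hat\theta_1-\beta\hat\theta_2|\le\zeta$. Then

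$$|\operatorname{clip}(\hat\theta_1/\hat\theta_2)-\beta|\le4\zeta/D. \tag{3}$$

Indeed, the error is at most $2\zeta/D$ if $\zeta\le D/2$, and at most $2$ otherwise.

**Moment errors.** Let $W,W'$ be independent standard normal variables. Then $E|W'+\mathrm iW|^{2n}=2^nn!\le(2n)^n$. The inequalities of Jensen and Minkowski give, for $n\le N$,

$$E\{\mathrm{He}_n(\hat\gamma_j;\sigma_{Xj})^2\mid\gamma_j\}\le E\{|\gamma_j+\sigma_{Xj}(W'+\mathrm iW)|^{2n}\mid\gamma_j\}\le\omega^{2n}.$$

Also $E(\hat\Gamma_j^2\mid\Gamma_j)\le4\omega^2$. Let $\xi$ be the largest of the errors $|\hat m_n-E\gamma^n|$ for $1\le n\le N$ and $|\hat q_n-E\gamma^n\Gamma|$ for $0\le n\le K$. Then

$$E\xi\le3N\omega^N/\sqrt p.$$

The law $P_\gamma$ of $\gamma$ is feasible in the definition of $\hat P$. The first $K$ moments of $\hat P$ are therefore within $2\xi$ of those of $P_\gamma$.

**The instrument.** Write $k(t)=T_K(1-2t)=\sum_n k_nt^n$. All its roots are positive, so its coefficients alternate in sign and $\sum_n|k_n|=T_K(3)\le6^K$. Moreover, $|\hat h_n|\le|k_n|$. Define

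$$h(x)=\operatorname{sgn}(x)\int k(xy)\,1\{xy<0\}\,P_\gamma(dy).$$

We claim that

$$\sup_{|x|\le1}|\hat h(x)-h(x)|\le3+2\cdot6^K\xi. \tag{4}$$

To see this, make three changes to $\hat h(x)$.

1. Replace $-\operatorname{sgn}(y)$ by $\operatorname{sgn}(x)$. These agree when $xy<0$, and $|k(xy)|\le1$ otherwise. The cost is at most $2$.
2. The integrand is now a polynomial in $y$. Replacing $\hat P$ by $P_\gamma$ costs at most $2\cdot6^K\xi$.
3. Inserting $1\{xy<0\}$ costs at most $1$.

**The ratio.** Lemma 1 gives $E\alpha h(\gamma)=0$. The function $k$ is positive and decreasing on $[-1,0]$, and $|\gamma_1|\ge a$ whenever $\gamma_1\gamma_2\le-a$. Hence

$$D:=E\gamma h(\gamma)=E[|\gamma_1|k(\gamma_1\gamma_2);\ \gamma_1\gamma_2<0]\ge ac_0T_K(1+2a).$$

Let $\hat\theta_1$ and $\hat\theta_2$ be the numerator and denominator of $\hat\beta_K$. Taking expectations over a fresh SNP with $\hat h$ held fixed, we have

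$$|\hat\theta_2-E\gamma\hat h(\gamma)|\le6^K\xi,\qquad |\hat\theta_1-\beta\hat\theta_2-E\alpha\hat h(\gamma)|\le2\cdot6^K\xi.$$

By (4), inequality (3) applies with $\zeta=3+4\cdot6^K\xi$. Finally, since $2N\le2^N$,

$$E\zeta\le3+2N(6\omega)^N/\sqrt p\le4.\qquad∎$$

### S.3 Proof of Theorem 2

Constants depend only on $(a,c_0,C_0,\eta)$. We take $p$ large enough that $\pi_j\ge1/p$ for all $j$. Given $S_\lambda$, the pairs are independent. Let $E_{ij}$ denote expectation given $i,j\in S_\lambda$, and put $u_l=\hat\theta_{1l}-\beta\hat\theta_{2l}$.

**Fourth moments.** For $s\in[1/4,3/4]$ and complex $z$,

$$|s+z|\le s+\operatorname{Re}z+\frac{|z|^2}{2s}.$$

Adding the same bound for $1-s$ and $-z$ gives $|s+z|+|1-s-z|\le1+4|z|^2$. The binomial theorem then yields

$$|w(t+z)|\le(1+|z|^2/4)^M\qquad(t\in[-1,1]).$$

Condition on the true effects and on $U_i,U_j$. Jensen's inequality bounds the fourth moment of $[f]_{ij}$ by $E|f(\gamma_i+z_1,\gamma_j+z_2)|^4$. Here $z_1$ and $z_2$ have independent centred normal real and imaginary parts, with standard deviations $\tilde\sigma_i$ and $\tilde\sigma_j$ respectively.

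Put $Q=|z_1|^2+|z_2|^2$ and $z=\gamma_iz_2+\gamma_jz_1+z_1z_2$. Then $|z|\le\sqrt{2Q}+Q/2$, so

$$1+|z|^2/4\le1+Q+Q^2/8\le e^Q.$$

Both polynomials $f$ that we use are therefore bounded in modulus by $(2+\sqrt{2Q})e^{MQ}$. The variable $Q$ is at most $\max_j\tilde\sigma_j^2$ times a $\chi_4^2$ variable. For large $C_1$ we have $16M\max_j\tilde\sigma_j^2\le1$. It follows that the conditional fourth moments of $\hat\theta_{1l}$ and $\hat\theta_{2l}$ are bounded by a constant. The same is then true under $E_{ij}$.

**Means.** On $[-1,1]$ we have $0\le w\le1$. Hoeffding's inequality gives $w\le p^{-5}$ on $[-a/2,1]$ and $w\ge1-p^{-5}$ on $[-1,-a]$.

If $\gamma_i\gamma_j<-a/2$, then both effects exceed $a/2$ in absolute value. For large $C_1$, a normal tail bound shows that, with conditional probability at least $1-p^{-5}$, both SNPs are selected and $\operatorname{sgn}U_i=\operatorname{sgn}\gamma_i$. Thus, for any function $f$ of the true effects with $|f|\le2$,

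$$\pi_i\pi_j\,E_{ij}[\operatorname{sgn}(U_i)w(\gamma_i\gamma_j)f]=E[\operatorname{sgn}(\gamma_i)w(\gamma_i\gamma_j)f;\ \gamma_i\gamma_j<0]+O(p^{-5}).$$

The Hermite estimators are unbiased given the true effects and $U_i,U_j$. Take $f=\alpha_i-\alpha_j$ and apply Lemma 1 to each term. Then take $f=\gamma_i-\gamma_j$ and apply (2). For large $p$, we obtain

$$E_{ij}u_l=O(p^{-3}),\qquad E_{ij}\hat\theta_{2l}\ge ac_0/2.$$

Apply (3) to the averages over the pairs, with $D$ the conditional mean of the average of the $\hat\theta_{2l}$. The moment bounds give $E(\zeta\mid S_\lambda)=O(p_\lambda^{-1/2})$. This proves the first assertion.

**Normality.** Given the true effects and $U_i,U_j$, the mean of $u_l$ is $\operatorname{sgn}(U_i)w(\gamma_i\gamma_j)(\alpha_i-\alpha_j)$. Selection does not change the law of $\alpha_i$ given $(r_i,g_i)$. Since $r_i\ge a$ when $\gamma_i\gamma_j\le-a$, for large $p$ we have

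$$E_{ij}u_l^2\ge\tau^2E_{ij}[w(\gamma_i\gamma_j)^2r_i^2]\ge\tau^2a^2c_0/2.$$

By (2), $p_\lambda\to\infty$ in probability. Conditionally on $S_\lambda$, Lyapunov's theorem and Chebyshev's inequality give

$$\sum_lu_l\Big/\Big(\sum_lu_l^2\Big)^{1/2}\xrightarrow{D}N(0,1).$$

Since $\hat\beta_{\rm P}-\beta\to0$ in probability, replacing $\beta$ by $\hat\beta_{\rm P}$ in $\sum_lu_l^2$ changes it by $o_p(p_\lambda)$. Finally, $\sum_l\hat\theta_{2l}>0$ with probability tending to one. ∎

### S.4 Proof of Theorem 3

Put $I=[-a,1]$ and $\varepsilon=10^{-6}/\{N^4T_K(b)\}$. In each submodel we construct two laws, with $\beta=0$ and $\beta=\varepsilon$, under which $(\gamma,\Gamma)$ has the same moments up to total degree $K$.

We use two classical inequalities [16], for a polynomial $q$ of degree at most $n$:

- If $|q|\le1$ on $[-1,1]$, then $|q(x)|\le T_n(|x|)$ for real $x$ with $|x|\ge1$.
- On an interval $J$, $\sup_J|q'|\le2n^2|J|^{-1}\sup_J|q|$. This is Markov's inequality.

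**Step 1: interpolation.** Let $x_0,\dots,x_K$ be the extreme points of $T_K$, mapped affinely onto $I$. Let $t_0,\dots,t_K$ be the same points mapped onto $[\rho,1]$. Both sets include the endpoints. Denote their Lagrange bases by $\ell_i$ and $L_i$.

On $[-1,1]$, the basis polynomial at the extreme point $y_i$ is

$$\frac{2c_i'}{K}\sum_{n=0}^Kc_n'T_n(y_i)T_n(x),$$

where $c'_0=c'_K=1/2$ and the other $c'_n$ equal one. It is bounded by $2$ there.

Let $I_\varepsilon$ be the $\varepsilon$-neighbourhood of $I$. Since $\varepsilon\le K^{-2}$, we have $T_K(1+2\varepsilon)\le\cosh2<4$. The two classical inequalities now give

$$\sup_I|L_i|\le2T_K(b),\quad \sup_I|\ell_i|\le2,\quad \sup_{I_\varepsilon}|\ell_i|\le8,\quad \sup_{I_\varepsilon}|\ell_i'|\le16K^2. \tag{5}$$

**Step 2: an algebra of moment sequences.** For $s=(s_0,\dots,s_N)$, let $\|s\|$ be the least total variation of a signed measure on $I$ with these moments. By the Hahn–Banach and Riesz theorems, the minimum is attained and

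$$\|s\|=\sup\Big\{\Big|\sum_nq_ns_n\Big|:\ \sup_{x\in I}\Big|\sum_{n=0}^Nq_nx^n\Big|\le1\Big\}.$$

The interval $I$ is closed under multiplication, and moments multiply under multiplicative convolution. Hence $\|ss'\|\le\|s\|\|s'\|$ for the coordinatewise product. The unit $\mathbf 1$ is represented by the point mass $\delta_1$.

Define $(\Sigma s)_n=\sum_{i<n}s_i$. If $\nu$ represents $s$ and $q(x)=\sum_nq_nx^n$, then

$$\sum_nq_n(\Sigma s)_n=\int\frac{q(1)-q(x)}{1-x}\,\nu(dx).$$

Markov's inequality therefore gives $\|\Sigma s\|\le2N^2\|s\|$.

Now take the probability measures

$$G=\frac23\delta_1+\frac16\delta_{-a}+\frac1{6N}\sum_{i=0}^K\delta_{x_i},\qquad H=\frac12\delta_1+\frac1{2N}\sum_{i=0}^K\delta_{t_i}.$$

Write $e_n=\int x^n\,dG$ and $\mu=e_1\ge1/3$. Since $\|\frac32e-\mathbf 1\|\le1/2$, the Neumann series gives $\|1/e\|\le3$. The shifted sequence $(e_{n+1})$ is represented by $x\,G(dx)$. Thus $u_n=e_{n+1}/(\mu e_n)$ satisfies $\|u\|\le9$.

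Put

$$d=\exp\{-\Sigma\log(\mathbf 1-\varepsilon u)\}.$$

Then $d_0=1$ and

$$d_{n+1}(\mu e_n-\varepsilon e_{n+1})=\mu d_ne_n\qquad(0\le n\le K). \tag{6}$$

The power series give $\|\log(\mathbf 1-\varepsilon u)\|\le18\varepsilon$, and then $\|d^{\pm1}-\mathbf 1\|\le72N^2\varepsilon$. We may therefore choose signed measures $\nu_\pm$ on $I$ with moments $d_n^{\pm1}$ and

$$\|\nu_\pm-\delta_1\|_{\rm TV}\le72N^2\varepsilon.$$

**Step 3: the class $\mathcal A_\rho$.** Under $P_0$, let $\beta=0$, and let $r\sim H$, $g\sim G$ and $v\sim G$ be independent. Under $P_1$, let $\beta=\varepsilon$, and let $r$ be independent of $(g,v)$, with

$$P_1(r=t_i)=\int E_0L_i(sr)\,\nu_-(ds),$$

$$P_1(g=x_i,\,v=x_j)=\int E_0\big[\ell_i(sg)\,\ell_j\{s(v-\varepsilon g)\}\big]\,\nu_+(ds).$$

Each array sums to one. By (5), the entries differ from their values under $P_0$ by at most $144N^2\varepsilon T_K(b)$ and $1184N^2\varepsilon$, respectively. Those values are at least $1/(2N)$ and $1/(36N^2)$. Every mass is thus within ten percent of its value under $P_0$, so $P_1$ is a probability law.

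To check InSIDE at the causal variants, note that

$$\sum_j(x_j-\mu)P_1(g=x_i,v=x_j)=\int E_0\big[\ell_i(sg)\{s(v-\varepsilon g)-\mu\}\big]\,\nu_+(ds).$$

If $\ell_i$ is replaced by a monomial of degree $n\le K$, the right side vanishes by (6). By linearity, $E_1(v\mid g)=\mu$.

Interpolation reproduces polynomials of degree at most $K$. For $m+n\le K$, therefore,

$$E_1\gamma^m\alpha^n=d_{m+n}^{-1}E_0r^{m+n}\cdot d_{m+n}E_0[g^m(v-\varepsilon g)^n]=E_0[\gamma^m(\Gamma-\varepsilon\gamma)^n].$$

Under $P_1$ we have $\alpha=\Gamma-\varepsilon\gamma$, so the moments of $(\gamma,\Gamma)$ agree up to total degree $K$.

**Step 4: the class $\mathcal B_\rho$.** Under $P_0$, let $\beta=0$, and let $r\sim H$, $g\sim G$ and $\alpha\sim G$ be independent. Let $\nu$ represent $1/e$ with total variation at most $3$. Under $P_1$, let $\beta=\varepsilon$, and let $g\sim G$ be independent of $(r,\alpha)$, with

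$$P_1(r=t_i,\,\alpha=x_j)=\int E_0[L_i(s\gamma)\,\ell_j(\alpha-\varepsilon\gamma)]\,\nu(ds).$$

These masses sum to one. If $\varepsilon$ is replaced by zero, they equal $H\{t_i\}G\{x_j\}\ge1/(12N^2)$, because $\int E_0(s\gamma)^n\nu(ds)=E_0r^n$ for $n\le K$. By (5), the change due to $\varepsilon$ is at most $96K^2\varepsilon T_K(b)$, which is again less than ten percent. For $m,n\le K$,

$$E_1\gamma^m\alpha^n=e_m\cdot e_m^{-1}E_0[\gamma^m(\Gamma-\varepsilon\gamma)^n].$$

The moments agree as before.

All four laws have $P(r=1)\ge0.45$, $P(g=1)\ge0.6$ and $P(g=-a)\ge0.15$. Hence

$$P(\gamma_1\gamma_2=-a)\ge2(0.45)^2(0.6)(0.15)>1/30,$$

and Assumption 3 holds.

**Step 5: indistinguishability.** It suffices to treat sampling variances equal to $1/\kappa$, since larger ones are obtained by adding independent noise. Let $\vartheta$ be $\sqrt\kappa\,(\gamma,\Gamma)$ minus its mean, which is the same under both laws. Then $|\vartheta|^2\le20\kappa$ and $E|\vartheta|^2\le5\kappa$.

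Let $f_0,f_1$ be the densities of $\vartheta+N(0,I_2)$ under the two laws, and let $\phi$ be the standard normal density on $\mathbb R^2$. Jensen's inequality gives $f_0\ge e^{-5\kappa/2}\phi$. Let $\Delta$ be the difference of the two laws of $\vartheta$. It has total variation at most $2$ and annihilates polynomials of degree at most $K$. Therefore

$$\chi^2(f_1,f_0)\le e^{5\kappa/2}\iint e^{\vartheta\cdot\vartheta'}\Delta(d\vartheta)\Delta(d\vartheta')\le4e^{5\kappa/2}\sum_{n\ge N}\frac{(20\kappa)^n}{n!}.$$

The hypothesis implies $N>60\kappa$. The right side is thus at most

$$6\,(20e^{25/24}\kappa/N)^N\le6\,(60\kappa/N)^N\le\frac3{8p}.$$

For $p$ SNPs, the $\chi^2$ divergence is at most $e^{3/8}-1<1$. The total variation distance is then at most $1/2$. Every estimator consequently satisfies

$$E_0|\hat\beta|+E_1|\hat\beta-\varepsilon|\ge\varepsilon/2,$$

so its maximal risk is at least $\varepsilon/4$. ∎

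### S.5 Proof of Theorem 4

Write $L=\log p$. Upper bounds for $\mathcal P$ apply to its subclasses, and lower bounds for the subclasses apply to $\mathcal P$.

**Part 1.** Suppose that $\kappa\le p^{-s}$ along a subsequence, for some $s>0$. Theorem 3 with a fixed $N>\max(1,1/s)$ bounds the risk away from zero along it. Otherwise, for every fixed $K$ we have $\omega^N=p^{o(1)}$. Theorem 1 then applies for large $p$, and its bound tends to zero as $K\to\infty$.

**Part 2.** Put $x=L/\kappa$ and $\Lambda=L/\log x$. The hypotheses imply $x\to\infty$ and $\Lambda\to\infty$. For fixed $\theta>0$, take $N=\lceil\theta\Lambda\rceil$. Then $N/\kappa\sim\theta x/\log x$, so

$$N\log\frac N{60\kappa}=(\theta+o(1))L,\qquad 2N\log(12\omega)=(\theta+o(1))L.$$

Theorem 3 with $\rho=0$ applies for every $\theta>1$, and Theorem 1 applies for every $\theta<1$. Moreover,

$$\log T_K(1+2a)=K\operatorname{arccosh}(1+2a)+O(1),\qquad \log N=o(\Lambda).$$

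Letting $\theta\to1$ proves the claim.

**Part 3.** Suppose that $\kappa\ge sL$ for some $s>0$. Take $N=\lfloor\theta L\rfloor$, with $\theta\le1/7$ so small that $\omega\le2$. Then $(12\omega)^N\le24^{L/7}\le\sqrt p$, and Theorem 1 gives a polynomial rate.

Conversely, fix $\theta>0$ and suppose that $\kappa\le(\theta/60)e^{-2/\theta}L$. With $N=\lceil\theta L\rceil$ we have $(60\kappa/N)^N\le p^{-2}$. For large $p$, Theorem 3 gives

$$R(\mathcal Q)\ge p^{-\theta\operatorname{arccosh}b-o(1)}, \tag{7}$$

with $b=1+2a$ when $\mathcal Q=\mathcal P$. If $\kappa/L\to0$ along a subsequence, then (7) holds along it for every $\theta>0$. This rules out any polynomial rate.

**Part 4.** Taking $\theta$ small in (7) gives $c_*$. Theorem 2 with $\lambda=0$ and $\eta=1$ gives $R(\mathcal P)=O(p^{-1/2})$ when $\kappa\ge C_*L$.

For the matching lower bound, take $r=1$ and $g$ uniform on $\{1,-a\}$. Let $\alpha$ be independent of $g$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. This model lies in both subclasses. The square root of the density has a square-integrable derivative on $\mathbb R$. The laws of $(\gamma,\Gamma)$ at causal effects $0$ and $\beta$ therefore have squared Hellinger distance $O(\beta^2)$, and adding noise cannot increase it. The two-point argument of Step 5, with $\beta$ a small multiple of $p^{-1/2}$, gives a lower bound of order $p^{-1/2}$. ∎

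## References

1. Bowden J, Davey Smith G, Burgess S. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiol.* 44:512–525, 2015.
2. Ye T, Shao J, Kang H. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann. Statist.* 49:2079–2100, 2021.
3. Ma X, Wang J, Wu C. Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. *Ann. Statist.* 51:211–232, 2023.
4. Su Y, Ma Y, Yin P, Wang P. Rerandomized Egger estimator in two-sample summary-data Mendelian randomization. arXiv:2507.09634, 2025.
5. Burgess S, Thompson SG. Interpreting findings from Mendelian randomization using the MR-Egger method. *Eur. J. Epidemiol.* 32:377–389, 2017.
6. Lin Z, Pan I, Pan W. A practical problem with Egger regression in Mendelian randomization. *PLoS Genet.* 18:e1010166, 2022.
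7. Hartwig FP, Davey Smith G, Dudbridge F, Bowden J. The INSIDE assumption under all positive coding: interpretation and partial empirical assessment. arXiv:2609.37347, 2026.
8. Mo L, Zhao Q. Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291, 2026.
9. Wald A. The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* 11:284–300, 1940.
10. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113:221–253, 1999.
11. Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39:1012–1041, 2011.
12. Wu Y, Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47:857–883, 2019.
13. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48:1981–2007, 2020.
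14. Stefanski LA. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18:4335–4358, 1989.
15. Lukacs E. A characterization of the gamma distribution. *Ann. Math. Statist.* 26:319–324, 1955.
16. Rivlin TJ. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
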